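# A Cube-Root Law for Blind Random-Walk Learning under Pac-Man Attacks on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk (RW) learning spends one transmission per model update. Under the Pac-Man attack, malicious nodes silently terminate visiting RWs, and the known defenses replace them by duplication or creation. We ask how many transmissions per update such a defense must spend. We consider all *blind* protocols: nodes may create, duplicate, delay and terminate RWs by arbitrary local rules, but they neither choose nor observe where an RW goes next.

Take the complete graph with $N$ nodes, of which $k\le N/2$ terminate each visitor with probability $\zeta$ and otherwise behave normally. We prove that the optimal long-run cost is
$$1+\left(k^2\zeta^2/N\right)^{1/3}$$
transmissions per update, up to polylogarithmic factors. The converse covers every blind protocol whose slowdown is at most polynomial in $N$, even one with unlimited memory and knowledge of the attackers. A new algorithm, Yield-If-Crowded, attains the bound while updating in a $1-o(1)$ fraction of the time slots. Its models are distributed exactly as iterates of stochastic gradient descent with independent samples.

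For constant $\zeta$, up to $\sqrt N$ attackers therefore cost only a polylogarithmic factor, and a constant fraction of attackers costs about $N^{1/3}$. In contrast, Create-If-Late needs $\Omega(k/\log N)$ transmissions per update for every common threshold and creation probability.

## I. Introduction

Decentralized learning trains a model on data that stay spread over a network, with no server to coordinate the nodes. In RW-based methods [6], [7], the model travels in a token, and each node that receives the token improves the model and passes it to a random neighbor. Their appeal is economy: one sequential update costs one transmission, whereas a round of gossip involves the whole network.

A token can also be destroyed. In the *Pac-Man attack* [1], [2], a malicious node terminates each visiting RW with some probability and otherwise looks honest. Several algorithms respond by replenishing the RWs using only local observations [1]–[4]. Among them, Create-If-Late (CIL), due to Chen, Parag, Bhagat and El Rouayheb [1], rules out permanent extinction by letting a node that has waited too long launch a copy of its last visitor.

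Survival alone does not preserve the economy of RW learning. Most replacement RWs die without contributing to the surviving model, and their transmissions are wasted. The fundamental trade-off between communication and learning speed is left open in [1], and the question is raised again in [3]. To answer it one must bound all possible defenses at once.

We determine this trade-off, up to logarithms, on the complete graph, which is the setting of the quantitative population and speed results in [1]. We allow up to $N/2$ attackers and every protocol that forwards its tokens blindly, as the algorithms of [1]–[4] do.

The following heuristic explains the answer. Let $p=k\zeta/N$ be the probability of losing a token in one hop, and suppose that $z$ RWs duplicate just often enough to offset their losses. Their number drifts by a constant factor in about $z/p$ slots, during which they visit about $z^2/p$ nodes. An RW can learn of the drift only by meeting one of these nodes. In $z/p$ steps it does so with probability about $z^3/(p^2N)$. Regulation should therefore need $z\gtrsim(p^2N)^{1/3}$.

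The difficulty is that a general protocol need not resemble a branching process. It may park tokens, amplify a rare meeting into many RWs, combine information from many meetings, or encode information in delays. Our converse handles all of these through one coupling and one entropy argument.

### A. Contributions

(i) **A converse for all blind protocols.** Suppose that each hop reaches any given node with probability at most $1/\Delta$ and is lost with probability at least $p$. Then every blind protocol whose slowdown is polynomial in $\Delta$ spends at least $(p^2\Delta)^{1/3}/\mathrm{polylog}\,\Delta$ transmissions per update (Theorem 1 and Corollary 1).

(ii) **A matching algorithm.** On the complete graph with $k\le N/2$, Yield-If-Crowded (YIC) meets the converse up to logarithms at nearly full speed (Theorems 2 and 3). In the same setting, CIL with a common threshold needs $\Omega(k/\log N)$ transmissions per update for constant $\zeta$, however it is tuned (Proposition 1). YIC also extends to rapidly mixing graphs with small, locally known loss probabilities (Proposition 3).

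(iii) **Exact learning dynamics.** On the complete graph, the models of YIC are iterates of stochastic gradient descent (SGD) with independent samples that weight all benign nodes equally. For smooth, strongly convex losses, every benign node attains mean squared error $O(1/t)$ for the resulting objective (Theorem 4).

**Notation:** We write $[N]=\{1,\dots,N\}$. The symbol $\tilde\Theta$ hides powers of $\ln N$. We write $a=(1\pm\varepsilon)b$ for $|a-b|\le\varepsilon b$.

### B. Related Work

The closest works are the Pac-Man defenses. Average Crossing [2] duplicates an RW that arrives after a long gap, CIL [1] creates one during a long gap, and the hybrid of [3] combines both rules and studies their trade-off experimentally. They follow DecAFork [4], which duplicates RWs according to a local estimate of their number. Conditions for such populations to remain stable are studied in [5]. The communication bound in [1, Proposition 2] concerns CIL and rests on the fact that each update needs one transmission. We know of no earlier bound for general protocols that exceeds this.

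Using encounters to estimate or regulate a population is an established idea [8], [9]. The population of YIC follows the Ricker map [10], which also arises for branching annihilating walks on the complete graph [11]. YIC combines this feedback with marks that last for a whole phase, and it separates the hops that regulate from the hops that learn.

The converse borrows two tools from percolation theory. Its random alarms act as the ghost field of [12], and it bounds the effect of a small change in the loss rate by the expected number of coins examined, as in [13], [14]. Those arguments concern monotone events. Here, losing a token may cause *more* tokens to be sent, and controlling this is the main new step. Limits on feedback in noisy populations are also known in biochemistry [15], and time is known to substitute for messages in synchronous networks [16].

## II. Problem Formulation

### A. Graph and Random Walks

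The nodes are $[N]$, and RWs move according to a fixed transition matrix $P$. As in [1], *complete graph* means $P_{uv}=1/N$ for all $u,v$. Time is divided into slots $t=1,2,\dots$, and a hop takes one slot. We call each single transmission a *token*. Let $Z_t$ be the number of tokens emitted in slot $t$, and let $C_T=\sum_{t\le T}Z_t$.

### B. Threat Model: The Pac-Man Attack

There are $k\ge1$ Pac-Man nodes, and the other nodes form the benign set $\mathcal B$. A token that reaches $v$ is independently *eaten* with probability $\zeta_v$, where $\zeta_v=\zeta\in(0,1]$ at Pac-Man nodes and $\zeta_v=0$ on $\mathcal B$. Otherwise it is *delivered*. A token emitted by $u$ is thus lost with probability
$$p_u=\sum_vP_{uv}\zeta_v .$$
On the complete graph, $p_u=p:=k\zeta/N$ for every $u$.

### C. Random Walk Stochastic Gradient Descent

Node $v$ holds a loss $f_v$, and all nodes know an initial model $\mathbf x_0$. Every model carries an update count, which is initially $0$ and is inherited by copies. When a model $\mathbf x$ with count $i$ is delivered to $v$, the node may replace it by
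$$\mathbf x-\gamma_i\nabla f_v(\mathbf x),\tag{1}$$
with count $i+1$. Let $\mathrm{Iter}_T$ be the largest count reached by the end of slot $T$.

### D. Performance Measures of the Decentralized Mechanism

We measure a protocol by
$$\text{speed}=\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Iter}_T]}{T},\qquad \text{cost}=\limsup_{T\to\infty}\frac{\mathbb E[C_T]}{\mathbb E[\mathrm{Iter}_T]}.$$
Without an attack, a single RW has speed $1$ and cost $1$. Our goal is to find $\Lambda(\rho)$, the infimum of the cost over all blind protocols (Definition 1) of speed at least $\rho$.

## III. The Yield-If-Crowded Algorithm

### A. Yield-If-Crowded Algorithm

YIC offsets losses by duplication and corrects the remaining drift with a crowding test. The RWs first mark the nodes that they visit. They then walk on, and an RW that meets a mark is terminated. The survivors are doubled, so a small population grows and a large one shrinks.

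Fix a bound $\bar p\in[p,\frac12]$, an integer $r$ with $6\le r\le\ln N$, and a large absolute constant $K$. Let $w$ be the largest integer such that
$$Kw^2(1+\bar p\,rw)\ln N\le N,\tag{2}$$
and put $W=rw$ and $n=N/w^2$. An *epoch* has $W$ slots, and a *round* has $N$ epochs.

> **Algorithm 1: Yield-If-Crowded.** Every node starts with $\mathbf x_0$ in its cache. Ties are broken uniformly at random.
>
> 1. In the first slot of a round, each benign node emits a copy of its cached model with probability $1/w^2$.
> 2. At the start of an epoch, each node erases its mark.
> 3. When a token is delivered to $v$ in slot $j$ of an epoch:
>    - *Marking* ($j\le w$): $v$ marks itself and caches the model.
>    - *Checking* ($w<j\le2w$): if $v$ is marked, it terminates the RW.
>    - *Learning* ($j>2w$): $v$ applies (1).
> 4. If the RW is still alive, $v$ duplicates it with probability $p/(1-p)$. If $j=2w$, then $v$ also doubles all the RWs it holds and keeps at most $N$ of them.
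> 5. The RWs held are emitted in the next slot. At the end of a round they are discarded instead.

Step 1 is the self-creation idea of [1], used rarely. It prevents permanent extinction.

### B. Main Results

**Cost.** On the complete graph with $k\le N/2$, we have $\Lambda(\rho)=\tilde\Theta\big(1+(k^2\zeta^2/N)^{1/3}\big)$ for all speeds from $1/\mathrm{poly}(N)$ to $1-4/\ln N$ (Theorem 3). For constant $\zeta$, the costs compare as follows.

| Attackers $k$ | Best blind protocol | CIL, any common threshold and creation probability |
|---|---|---|
| $k\le\sqrt N$ | $\tilde\Theta(1)$ | $\Omega(k/\log N)$ |
| $N^\alpha$, $\frac12<\alpha<1$ | $\tilde\Theta(N^{(2\alpha-1)/3})$ | $\Omega(N^\alpha/\log N)$ |
| $\Theta(N)$ | $\tilde\Theta(N^{1/3})$ | $\Omega(N)$ |

**Speed.** In this setting, accepting a polynomial slowdown saves at most a polylogarithmic factor in cost.

**Convergence.** Although YIC continually selects among RWs, on the complete graph this selection does not affect which data a surviving model has seen (Theorem 4).

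## IV. Preliminaries: Notations, Definitions, and Assumptions

**Definition 1 (Blind protocol).** In slot $t$, each node $u$ emits a finite list of tokens. The list and its contents are an arbitrary function of $u$, $t$, a random seed shared by all nodes, and the tokens delivered to $u$ in earlier slots, including their senders and arrival times. Each token independently moves to a node drawn from $P_{u\cdot}$ and is then eaten or delivered. The sender is told neither the destination nor the fate.

The seed includes any private randomness. Memory, token size and computation are unlimited, and the protocol may depend on the graph, the data and the set of attackers.

**Remark 1.** Some restriction of this kind is necessary. On the complete graph, a sender that knew the attackers and saw each destination could simply redraw until it found a benign one. Our converse concerns defenses that leave the motion of the RWs alone.

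**Definition 2 (Causal depth).** A *causal chain* is a sequence of delivered tokens in which each token after the first is emitted by the recipient of the previous one, in a later slot. Let $D(s,t]$ be the length of the longest causal chain within slots $s+1,\dots,t$, and let $D_T=D(0,T]$.

The depth is subadditive over consecutive intervals and grows by at most one per slot. Moreover, $\mathrm{Iter}_T\le D_T\le C_T$. Our converse bounds $D_T$, so it limits sequential progress for any task. It is not a lower bound on optimization error.

**Assumption 1.** An eaten token leaves no trace. A Pac-Man node that spares a token handles it as the protocol prescribes.

Assumption 1 is in force throughout. Its second part is vacuous when $\zeta=1$. On the complete graph, a delivered token lands at $v$ with probability
$$\nu_v=\frac{1-\zeta_v}{N(1-p)}.\tag{3}$$

The next assumption is used only for the rate in Theorem 4.

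**Assumption 2.** Every $f_v$ is $L$-smooth and $\mu$-strongly convex.

## V. Communication Cost with Pac-Man

We start with the converse, which does not need the graph to be complete.

**Theorem 1 (Converse).** *Let $\Delta\ge1$ and $p>0$. Suppose that $P_{uv}\le1/\Delta$ and $p_u\ge p$ for all $u,v$, and put $\ell=\ln(30\Delta)$. Every blind protocol satisfies, for all $T\ge1$,*
$$\mathbb E[D_T]\le\log_2(2T)\left[7\Big(\frac{\Delta\ell^2}{p}\Big)^{1/3}+\frac{800\,\ell^{4/3}}{(p^2\Delta)^{1/3}}\,\mathbb E[C_T]\right].$$

*Proof (Roadmap).* Consider a stretch of about $M$ tokens, and compare it with a run in which each token is also dropped with probability $\delta\approx\sqrt{p/M}$. The two runs have nearly the same law. Yet the extra losses destroy every causal history of size $S\approx\ell/\delta$. If $SM\ll\Delta$, they are also unlikely to give rise to a new one. Hence such histories are unlikely before any fixed deadline. An entropy argument removes the fixed deadline at the price of a factor $\log_2(2T)$. The full proof is in Appendix A. ∎

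**Corollary 1.** *Under the hypotheses of Theorem 1, every blind protocol of speed at least $\rho>0$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[C_T]}{\mathbb E[\mathrm{Iter}_T]}\ge\frac{c\,(p^2\Delta)^{1/3}}{\ell^{4/3}\ln(2\Delta/\rho)},$$
*where $c>0$ is an absolute constant.*

*Proof.* The ratio is at least $1$, so we may assume $p^2\Delta\ge1$. Then $(\Delta\ell^2/p)^{1/3}\le3\Delta$. Let $T_0=\lceil(84\Delta/\rho)^2\rceil$. Since $\log_2(2T_0)\le2\sqrt{T_0}$, we have $21\Delta\log_2(2T_0)\le\rho T_0/2$.

The continuation of a blind protocol after any history is again a blind protocol. We may therefore apply Theorem 1 to consecutive blocks of at most $T_0$ slots. By subadditivity,
$$\mathbb E[\mathrm{Iter}_T]\le\frac\rho2(T+T_0)+\frac{800\,\ell^{4/3}\log_2(2T_0)}{(p^2\Delta)^{1/3}}\,\mathbb E[C_T].$$
The first term is at most $(\frac12+o(1))\,\mathbb E[\mathrm{Iter}_T]$, and the claim follows. ∎

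We next show that YIC meets this bound. Let $a_u(t)$ be the count of the model cached at $u$ after slot $t$.

**Theorem 2 (Population and speed of YIC).** *There are absolute constants $K$ and $N_0$ such that the following holds on the complete graph with $N\ge N_0$ and $k\le N/2$. Under YIC,*
$$\sup_t\mathbb E[Z_t]\le8n=O\Big(\ln N+\big(r^2\bar p^{\,2}N\ln^2N\big)^{1/3}\Big),$$
*and for every $t$,*
$$\mathbb E[\mathrm{Iter}_t]\ge\Big(1-\frac3r\Big)(t-W),\qquad \mathbb E\Big[\min_{u\in\mathcal B}a_u(t)\Big]\ge\Big(1-\frac3r\Big)(t-NW).$$
*In particular, the speed is at least $1-3/r$ and the cost is at most $16n$.*

*Proof (Roadmap).* By (2), branching noise changes the population by only a small fraction during an epoch. The normalized population then follows $y\mapsto2ye^{-y}$ up to a small error, and this map sends $[\frac15,3]$ well inside itself. The full proof is in Appendix B. ∎

**Theorem 3 (Cube-root law).** *Fix $a>0$. On the complete graph with $N\ge N_0$ and $k\le N/2$, for every speed $\rho\in[N^{-a},\,1-4/\ln N]$,*
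$$\max\left\{1,\ \frac{c_a\,(k^2\zeta^2/N)^{1/3}}{\ln^{7/3}N}\right\}\le\Lambda(\rho)\le c'\left(\ln N+\Big(\frac{k^2\zeta^2}N\Big)^{1/3}\ln^{4/3}N\right).$$
*Here $c_a>0$ depends only on $a$, and $c'$ is absolute.*

*Proof.* For the lower bound, apply Corollary 1 with $\Delta=N$ and $p=k\zeta/N$. For the upper bound, apply Theorem 2 with $\bar p=p$ and $r=\lfloor\ln N\rfloor$. ∎

Could CIL reach this cost with better parameters? The next result shows that it cannot when attackers are numerous.

**Proposition 1 (Cost of CIL).** *On the complete graph with $k\le N/2$, CIL with any common threshold $A\ge1$ and any creation probability $q\in(0,1]$ has cost at least*
$$\frac{k\zeta}{24+8\ln\big(1+6N/(k\zeta)\big)}.$$

*Proof (Roadmap).* Silent nodes keep creating RWs, which bounds the traffic from below. An exponential moment over all chains of RWs bounds the speed from above. The parameters cancel in the ratio. The full proof is in Appendix C. ∎

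**Remark 2 (Staleness).** In [3], the staleness of node $u$ is $t-a_u(t)$, and the authors ask for the least communication that keeps its average below a given level. A protocol that never updates has average staleness about $T/2$ over $T$ slots. Fix $\varepsilon\in(0,\frac12)$ and require the expected average to be at most $\varepsilon T$ for all large $T$. This forces speed at least $\frac12-\varepsilon$, and YIC with $r=\lceil3/\varepsilon\rceil$ achieves it for large $N$. In the setting of Theorem 3, the least average population for such levels is therefore $\tilde\Theta(1+(k^2\zeta^2/N)^{1/3})$.

Algorithm 1 uses the value of $p$ and the completeness of the graph. Both requirements can be relaxed, as we prove in Appendix E.

**Proposition 2 (Unknown attack strength).** *In the setting of Theorem 2, suppose that the nodes know $N$ and $\bar p$ but not $p$. A variant of YIC has speed at least $1-3/r$ and cost at most $16n+4$.*

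**Proposition 3 (Rapidly mixing graphs).** *Let $P$ be symmetric, $N\ge N_0$ and $k\le N/2$. Suppose that each node $u$ knows $p_u$, and that $p_u\le p_{\max}$ for all $u$. Put $\tilde P_{uv}=P_{uv}(1-\zeta_v)/(1-p_u)$ and $\tilde\nu_v\propto(1-\zeta_v)(1-p_v)$. Let $h\ge1$ be an integer with*
$$\max_u\|\tilde P^h(u,\cdot)-\tilde\nu\|_{\mathrm{TV}}\le N^{-22}\qquad\text{and}\qquad hp_{\max}\le\tfrac14 .$$
*Then a blind protocol has speed at least $1/(2h)$ and cost $O\big(h\ln N+h\,(h^2p_{\max}^2N\ln^2N)^{1/3}\big)$.*

Suppose in addition that $h$, $N\max_{u,v}P_{uv}$ and $p_{\max}/\min_up_u$ are polylogarithmic in $N$. Then Proposition 3 matches Corollary 1, and $\Lambda(1/(2h))=\tilde\Theta(1+(p_{\max}^2N)^{1/3})$. So the law persists on dense, rapidly mixing graphs with small and evenly spread losses.

## VI. Convergence of the Learning Algorithm

A rule that selects among RWs can favor some trajectories and so bias the surviving model. YIC avoids this because the hops that supply data play no part in the selection. Let $f_\nu=\sum_v\nu_vf_v$, with $\nu$ as in (3). When $\zeta=1$, this is the uniform average of the benign losses.

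**Theorem 4.** *In the setting of Theorem 2, let $\mathbf x_u(t)$ be the model cached at $u\in\mathcal B$ after slot $t$.*

1. *Given $a_u(t)=i$, the model $\mathbf x_u(t)$ has the law of the $i$-th iterate of (1) driven by independent samples from $\nu$.*
2. *Under Assumption 2, let $\mathbf x^\star$ minimize $f_\nu$, and put $\sigma^2=\sum_v\nu_v\|\nabla f_v(\mathbf x^\star)\|^2$. With $\gamma_i=2/(\mu i+4L)$, for every $t\ge NW$,*
$$\mathbb E\|\mathbf x_u(t)-\mathbf x^\star\|^2\le\frac9t\max\Big\{\frac{4L}\mu\|\mathbf x_0-\mathbf x^\star\|^2,\ \frac{8\sigma^2}{\mu^2}\Big\}.$$

*Proof (Roadmap).* The genealogy of the RWs is independent of their destinations in learning slots. The standard SGD bound therefore applies along every lineage, and the cached lineages have linear length. The full proof is in Appendix D. ∎

The bound is in real time $t$, so it already accounts for regulation and restarts.

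## VII. Conclusion

For blind protocols on the complete graph with at most polynomial slowdown, resisting $k\le N/2$ Pac-Man nodes costs $\tilde\Theta(1+(k^2\zeta^2/N)^{1/3})$ transmissions per update. YIC attains this cost at nearly full speed. For constant $\zeta$ and $k\ge N^{1/2+\varepsilon}$, no local rule of this kind can keep the overhead polylogarithmic. A cheaper defense must observe or control where tokens go.

The results are asymptotic, and we have not optimized the constants. It remains open to close the logarithmic gap, to find the optimal cost on sparse graphs, and to determine how much a superpolynomial slowdown can save.

## Appendix A. Proof of Theorem 1

**Roadmap.** We first name the tokens so that two runs can be coupled. We then bound the depth at a fixed deadline (Lemma 1) and at a random time (Lemma 2), and finally choose the parameters.

We condition on the seed, so the protocol is deterministic. Up to any given slot there are then only finitely many possible runs.

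### A. Useful Definitions

*Views* and *names* are defined recursively. The view of a node consists of its identity and the list of names of the tokens delivered to it so far. The name of a token is a triple $(s,i,V)$, meaning the $i$-th token emitted in slot $s$ by a node whose view at the start of that slot is $V$. The pair $(s,V)$ determines what the node emits. There are countably many names, and none occurs twice in a run. We identify tokens with their names.

We order tokens by slot, then sender, then index, and process deliveries in this order. Each delivery appends a name to the recipient's list and so *forms* one new view.

The *past* of a view is the set of tokens that it lists, together with the pasts of the views from which those tokens were emitted. If a view occurs in a run, every token in its past is delivered in that run. Fix an integer $S\ge1$, and call a view *large* if its past has at least $S$ tokens. A causal chain of length $S$ forms a large view.

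Fix $M\ge1$. Each token independently raises an *alarm* with probability $1/M$. Alarms are a device of the proof and are invisible to the protocol.

### B. Depth at a Fixed Deadline

**Lemma 1.** *For every blind protocol, every $t$ and every $\delta\in(0,1)$,*
$$\Pr(\text{no alarm in slots }1,\dots,t,\text{ and }D_t\ge S)\le\delta\sqrt{\frac M{2p}}+\frac{2SM}\Delta+Me^{-\delta S}.\tag{4}$$

*Proof.* Give each name $e$ three variables, all mutually independent:

- a fate $Y_e\in[N]\cup\{\dagger\}$, with $\Pr(Y_e=v)=P_{uv}(1-\zeta_v)$ and $\Pr(Y_e=\dagger)=p_u$, where $u$ is the sender and $\dagger$ means lost;
- an alarm bit;
- a *thinning* bit, equal to $1$ with probability $\delta$.

Set $Y'_e=\dagger$ if $e$ is thinned, and $Y'_e=Y_e$ otherwise. Let $\omega$ and $\omega'$ be the runs through slot $t$ with fates $Y$ and $Y'$, respectively.

Let $\mathcal A$ be the event that $\omega$ has no alarm. Let $\mathcal Q$ be the event that $\omega$ has neither an alarm nor a large view, and define $\mathcal Q'$ likewise for $\omega'$. The left side of (4) is at most
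$$\Pr(\mathcal A)-\Pr(\mathcal Q)\le\big[\Pr(\mathcal Q')-\Pr(\mathcal Q)\big]+\Pr(\mathcal A\setminus\mathcal Q').\tag{5}$$
Call a token of a run *early* if no earlier token of that run raises an alarm. Each run has at most $M$ early tokens in expectation.

*Step 1: the two runs have similar laws.* For one token,
$$\mathrm{KL}(Y'_e\,\|\,Y_e)\le\chi^2(Y'_e\,\|\,Y_e)=\frac{\delta^2(1-p_u)}{p_u}\le\frac{\delta^2}p.$$
The events $\mathcal Q$ and $\mathcal Q'$ are the same function of the sequence of fates and alarm bits of the early tokens in the respective run. By the chain rule, the relative entropy between the laws of these sequences is at most $M\delta^2/p$. Pinsker's inequality bounds the bracket in (5) by $\delta\sqrt{M/(2p)}$.

*Step 2: a failure of $\mathcal Q'$ has a small witness.* Suppose that $\mathcal Q'$ fails. Let $e^*$ be the first token of $\omega'$ that raises an alarm or forms a large view.

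- (a) If $e^*$ raises an alarm, let $\mathcal W$ consist of $e^*$ and the past of the view from which it was emitted.
- (b) Otherwise, let $\mathcal W$ be the past of the large view that $e^*$ forms.

No view formed before $e^*$ is large. In case (b), $\mathcal W$ is the union of $\{e^*\}$ and the pasts of two such views. Hence $|\mathcal W|\le2S-1$ in both cases. Let $U$ be the set of senders of tokens in $\mathcal W$, together with the recipient of $e^*$ in case (b). Then $|U|\le2S$. If $\mathcal Q'$ holds, put $U=\emptyset$.

An *intruder* is an early token of $\omega$ that is delivered in $\omega$ to a node of $U$ but is not delivered in $\omega'$. This includes tokens that are never emitted in $\omega'$.

*Step 3: intruders are unlikely.* Condition on $\omega'$, including its alarms. This fixes $U$. It prescribes $Y'_e$ and the alarm bit for finitely many names and nothing else, so the variables of distinct names remain independent.

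Let $e$ be a name with sender $u$ that is not delivered in $\omega'$. If $e$ is not emitted in $\omega'$, the law of $Y_e$ is unchanged. If it is emitted, then $Y'_e=\dagger$, and the probability of $Y_e=v$ is multiplied by $\delta/(p_u+\delta(1-p_u))\le1$. In both cases, $Y_e\in U$ has conditional probability at most $2S/\Delta$.

Now reveal $\omega$ one token at a time. The name of the $j$-th token, and whether it exists and is early, are determined by the preceding tokens, which have other names. So the probability that it is an intruder is at most $2S/\Delta$ times the probability that it exists and is early. Summing over $j$ and averaging over $\omega'$ gives
$$\Pr(\text{there is an intruder})\le2SM/\Delta .$$

*Step 4: without intruders, the witness also occurs in $\omega$.* Assume that $\mathcal A\setminus\mathcal Q'$ holds and that there is no intruder. On $\mathcal A$, all tokens of $\omega$ are early. We show by induction on the slot that each $e=(s,i,V)\in\mathcal W$ is emitted in $\omega$. Let $u\in U$ be its sender.

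Each token listed in $V$ lies in $\mathcal W$ and has an earlier slot, so it is emitted in $\omega$. Its fate in $\omega'$ is $u$, so its fate in $\omega$ is also $u$. Conversely, a token delivered to $u$ in $\omega$ before slot $s$ is not an intruder. It is therefore delivered to $u$ in $\omega'$ and is listed in $V$. Thus $u$ has view $V$ at the start of slot $s$ in $\omega$, and it emits $e$.

In case (a), the token $e^*$ now raises an alarm in $\omega$, which contradicts $\mathcal A$. So case (b) holds. The same comparison, applied to the recipient of $e^*$ and all deliveries up to $e^*$, shows that the large view is formed in $\omega$ too. No token in its past is thinned, since all of them are delivered in $\omega'$.

*Step 5: large views rarely escape thinning.* The thinning bits are independent of $\omega$ and its alarms. Each early token forms at most one view. Hence the probability that an early token of $\omega$ forms a large view with no thinned token in its past is at most $M(1-\delta)^S$.

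Steps 3–5 give $\Pr(\mathcal A\setminus\mathcal Q')\le2SM/\Delta+Me^{-\delta S}$. With Step 1 and (5), this proves (4). ∎

### C. Depth at the First Alarm

Lemma 1 does not yet exclude a protocol that makes its progress at unpredictable times. We show that such progress reveals information about the time of the first alarm, and there is only a limited amount to reveal.

**Lemma 2.** *Suppose that the right side of (4) is at most $1/10$. Let $\tau$ be the smaller of $T$ and the first slot with an alarm. Then $\mathbb E[D_\tau]\le3S\log_2(2T)$.*

*Proof.* Put $s_0=0$. Let $s_{j+1}$ be the smaller of $\tau$ and the first slot $t$ with $D(s_j,t]\ge S$. Let $J$ be the first index with $s_J=\tau$. By subadditivity, $D_\tau\le SJ$.

Let $\Pr_j$ denote probability given all fates and alarms through slot $s_j$. On $\{s_j<\tau\}$, Lemma 1 applied to the continuation of the protocol gives
$$\Pr\nolimits_j(s_{j+1}\le t<\tau)\le\tfrac1{10}\qquad\text{for every }t.\tag{6}$$
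Let $H_j$ be the entropy in bits of $\tau$ under $\Pr_j$, and put $\Phi_j=H_j+\mathbf 1\{s_j<\tau\}$. The conditional expected decrease of $H_j$ equals the mutual information, under $\Pr_j$, between $\tau$ and the history through $s_{j+1}$. In particular it is nonnegative. On $\{s_j<\tau\}$ there are two cases.

*Case 1: $\Pr_j(\tau\le t)\in[\frac14,\frac34]$ for some $t$.* By (6), the bits $\mathbf 1\{s_{j+1}\le t\}$ and $\mathbf 1\{\tau\le t\}$ differ with probability at most $\frac1{10}$. By data processing and Fano's inequality, the mutual information is at least $h_2(\frac14)-h_2(\frac1{10})>\frac13$, where $h_2$ is the binary entropy.

*Case 2: there is no such $t$.* Then $\Pr_j(\tau=t^*)>\frac12$ for some $t^*$. Using (6) at $t^*-1$, we get $\Pr_j(s_{j+1}=\tau)\ge\frac12-\frac1{10}>\frac13$.

In both cases $\Phi_j$ decreases by at least $\frac13$ in conditional expectation. Since $\Phi_j\ge0$ and $\Phi_0\le\log_2T+1$, we obtain $\mathbb E[J]\le3\log_2(2T)$. ∎

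### D. Proof of Theorem 1

Choose
$$M=\Big(\frac{\sqrt p\,\Delta}{1400\,\ell}\Big)^{2/3},\qquad\delta=\frac1{22}\sqrt{\frac pM},\qquad S=\lceil\ell/\delta\rceil .$$
If $M<1$, then $p^2\Delta<1400\ell$. The coefficient of $\mathbb E[C_T]$ in the theorem then exceeds $1$, and $D_T\le C_T$ proves the claim.

Suppose $M\ge1$. Then $M\le\Delta$ and $S\le23\ell\sqrt{M/p}$. The three terms in (4) are at most $1/(22\sqrt2)$, $46/1400$ and $1/30$, whose sum is below $1/10$.

Cut the slots $1,\dots,T$ after each slot that contains an alarm. The expected number of pieces is at most $1+\mathbb E[C_T]/M$. Each piece starts at a stopping time, so Lemma 2 bounds its conditional expected depth. Therefore
$$\mathbb E[D_T]\le3S\log_2(2T)\big(1+\mathbb E[C_T]/M\big).$$
Substituting the parameters gives $3S\le7(\Delta\ell^2/p)^{1/3}$ and $3S/M\le800\,\ell^{4/3}(p^2\Delta)^{-1/3}$. ∎

## Appendix B. Proof of Theorem 2

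We use only the following properties, which hold on the complete graph by (3).

> **(H)** Each token is independently lost with probability $p\le\bar p\le\frac12$, and is otherwise delivered to a node drawn from a fixed law $\nu$. Moreover, $\nu_v\le2/N$ for all $v$, $\nu_v\ge1/(2N)$ on $\mathcal B$, and $|\mathcal B|\ge N/2$.

Fix $\varepsilon=10^{-3}$. We take $K$ large and then $N_0$ large. By (2), we have $n\ge K(1+\bar pW)\ln N$, $w\le\sqrt N$ and $W\le N$. Also $w\to\infty$ with $N$, uniformly in $r$ and $\bar p$, so we may assume $7n\le N$. The maximality of $w$ gives
$$n<8K\big(1+\bar p\,r\sqrt{N/n}\big)\ln N,$$
which yields the stated order of $n$.

### A. Concentration

We use two standard inequalities.

- *Freedman* [17]. A martingale with increments bounded by $b$ and total conditional variance at most $v$ ever deviates from its start by $x$ with probability at most $2\exp(-x^2/(2v+2bx))$.
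- *McDiarmid* [18]. A function of $m$ independent variables, each of which can change it by at most $b$, deviates from its mean by $x$ with probability at most $2\exp(-2x^2/(mb^2))$.

**Lemma 3.** *Let $(X_j)$ be a Galton–Watson process with $X_0=z$. Suppose that the offspring law is supported on $\{0,1,2\}$, with mean $\lambda\le1$ and variance at most $\eta$, and that $\lambda^g\ge e^{-4}$. Then $X_j=(1\pm\varepsilon)z\lambda^j$ for all $j\le g$, except with probability $2\exp(-cz/(1+\eta g))$, where $c>0$ is absolute.*

*Proof.* Reveal the martingale $X_j/\lambda^j$ one particle at a time. Stop after generation $g$, or after the first generation that violates the claim. Each increment is at most $2e^4$ in absolute value and has conditional variance at most $e^8\eta$. At most $2zg$ particles are revealed. Apply Freedman's inequality with $x=\varepsilon z$. ∎

### B. One Epoch

Put $\kappa=(1-p)\sum_v\nu_v^2$, which lies in $[\frac1{2N},\frac2N]$. The *load* of a population $z$ is $y=\kappa w^2z$, so that $yn/2\le z\le2yn$.

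**Lemma 4.** *Suppose that an epoch starts with load $y\in[\frac15,3]$. With probability at least $1-5N^{-20}$, the population stays in $[1,7n]$, the marking phase emits at least $nw/20$ tokens, and the final load lies in $[\frac15,3]$.*

*Proof.* Let $z\in[n/10,6n]$ be the initial population. Each use of Lemma 3 below starts from at least $n/20$ particles and has $\eta g\le2pW+4$. For large $K$, it therefore fails with probability at most $N^{-20}$.

*Marking.* A token has $0$, $1$ or $2$ successors with probabilities $p$, $1-2p$ and $p$. By Lemma 3, the population stays at $(1\pm\varepsilon)z$, so the phase emits $(1\pm\varepsilon)zw$ tokens.

Their fates form an initial segment of an i.i.d. sequence. Let $\mathcal H_m$ be the set of nodes reached by its first $m$ terms. Since $(1-p)\nu_v\le2/N$,
$$\Big(1-\frac mN\Big)\kappa m\le\mathbb E[\nu(\mathcal H_m)]=\sum_v\nu_v\Big[1-\big(1-(1-p)\nu_v\big)^m\Big]\le\kappa m .$$
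Each term changes $\nu(\mathcal H_m)$ by at most $2/N$. By McDiarmid's inequality, a deviation of $\varepsilon\kappa m$ has probability at most $2e^{-\varepsilon^2m/8}$.

Apply this at $m=\lceil(1-\varepsilon)zw\rceil$ and at $m=\lfloor(1+\varepsilon)zw\rfloor$. Both failure probabilities are at most $N^{-20}$, and $m/N\le7/w\le\varepsilon$. Since $\mathcal H_m$ increases with $m$, the marked set has $\nu$-measure
$$\theta=(1\pm4\varepsilon)\,y/w .$$

*Checking.* Given the marked set, the tokens branch independently with mean $1-\theta$ and variance at most $2p+\theta$. For large $N$,
$$(1-\theta)^w=e^{-(1\pm5\varepsilon)y}\ge e^{-4}.$$
By Lemma 3, the population stays between $1$ and $7n$ and is multiplied by $(1\pm\varepsilon)(1-\theta)^w$. After the doubling, the load is
$$(1\pm\varepsilon)^2\,2y\,e^{-(1\pm5\varepsilon)y}.$$
On $[\frac15,3]$, the function $2ye^{-y}$ takes values in $[0.298,0.736]$. The new load thus lies in $[0.29,0.75]$. There are fewer than $N$ RWs, so the cap in step 4 has no effect.

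*Learning.* The offspring law is the same as in the marking phase. By Lemma 3, the population stays within a factor $1\pm\varepsilon$, and the load remains in $[\frac15,3]$. ∎

### C. Proof of Theorem 2

Let $N'=\lceil N^{2/3}\rceil$. Call a round *good* if $1\le Z_t\le7n$ in all its slots and every benign node is marked in one of its last $N'$ epochs. We claim that, whatever the earlier history,
$$\Pr(\text{the round is good})\ge1-N^{-18}.\tag{7}$$

The initial population is binomial with mean at least $n/2$, and its mean load is $\kappa|\mathcal B|\in[\frac14,2]$. By the Chernoff bound, the load lies in $[\frac15,3]$ except with probability $N^{-20}$. Apply Lemma 4 to the $N$ epochs in turn.

When all these steps succeed, the last $N'$ marking phases emit at least $N'N/(20w)$ tokens. Their fates are an initial segment of an i.i.d. sequence, each term of which reaches a given benign node with probability at least $1/(4N)$. The first $\lceil N'N/(20w)\rceil$ terms miss some benign node with probability at most $N\exp(-N^{1/6}/80)$. A union bound proves (7).

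*Population.* At the start of a round and after each application of the cap, there are at most $N^2$ RWs. For the at most $W$ slots until the next doubling, the population is dominated by a critical Galton–Watson process with offspring variance at most $1$. Hence $\mathbb E[Z_t^2]\le N^4+N^2W\le2N^4$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E[Z_t]\le7n+\sqrt2\,N^{-7}\le8n .$$

*Speed.* Let $m_j$ be the smallest count cached at a benign node after $j$ rounds. After $i$ epochs of round $j+1$, every RW has count at least $m_j+i(W-2w)$. So no benign cache falls below $m_j$ afterwards. If the round is good, then
$$m_{j+1}\ge m_j+G,\qquad G=(N-N')(W-2w).\tag{8}$$
Since $r\le\ln N$, for large $N$ we have
$$(1-N^{-18})(1-N'/N)(1-2/r)\ge1-3/r.$$
Thus $\mathbb E[m_j]\ge(1-3/r)\,jNW$, which gives the bound for the caches.

Finally, suppose that the first $t$ slots contain $j$ complete rounds and $i<N$ further complete epochs. If round $j+1$ is good, then $\mathrm{Iter}_t\ge m_j+i(W-2w)$, and in any case $\mathrm{Iter}_t\ge m_j$. Taking expectations gives $\mathbb E[\mathrm{Iter}_t]\ge(1-3/r)(t-W)$. ∎

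## Appendix C. Proof of Proposition 1

In our timing, CIL works as follows. A delivered RW is updated and emitted in the next slot. A benign node is *eligible* in slot $t>A$ if it has nothing to forward and emitted nothing in the previous $A$ slots. With probability $q$, it then emits a copy of its last visitor, or of $\mathbf x_0$ if it has had none. There are $z_0\ge1$ initial RWs. Below, $O(1)$ terms are bounded as $T\to\infty$.

*Traffic.* Among the pairs $(u,t)$ with $u\in\mathcal B$ and $t\le T$, at most $AN+(A+1)C_T$ are ineligible. So the expected number of creations is at least
$$q\big(NT/2-AN-(A+1)\,\mathbb E[C_T]\big).$$
Each created RW is eaten by slot $T$ or is counted in $Z_T$. The expected number eaten is $p\,\mathbb E[C_T]$. Also $\mathbb E[Z_T]=O(1)$, because $\mathbb E[Z_{t+1}]\le(1-p)\mathbb E[Z_t]+N$. Hence
$$\mathbb E[C_T]\ge\frac{NT}{2(p/q+A+1)}-O(1).\tag{9}$$

*Speed.* Put $\beta=\min\{6q/p,\ \ln(1+6/p)/A\}$. Give a token emitted in slot $t$ with count $i$ the weight $e^{pi/2-\beta t}$. Let $X$ be the total weight emitted by slot $T$, which is a bounded random variable.

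Consider one token. The expected weight of its forwarded successor is at most $(1-p)e^{p/2}\le1-p/3$ times its own weight. If it is delivered, it may also be copied by later creations. Each later slot sees such a creation with probability at most $q$, and the $j$-th one occurs at least $jA$ slots after the delivery. Their expected total weight, relative to that of the token, is therefore at most
$$(1-p)e^{p/2}\min\Big\{\frac q\beta,\ \frac1{e^{\beta A}-1}\Big\}\le\frac p6 .$$
By the same estimate, creations at nodes that have had no visitor contribute expected weight at most $N$. Thus $\mathbb E[X]\le z_0+N+(1-p/6)\,\mathbb E[X]$, and so $\mathbb E[X]=O(1)$.

Since $X\ge\exp\big(p(\mathrm{Iter}_T-1)/2-\beta T\big)$, Jensen's inequality gives
$$\mathbb E[\mathrm{Iter}_T]\le2\beta T/p+O(1).\tag{10}$$
By (9) and (10), the cost is at least $pN/\big(4\beta(p/q+A+1)\big)$. It remains to note that $\beta(p/q+A+1)\le6+2\ln(1+6/p)$ and $pN=k\zeta$. ∎

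## Appendix D. Proof of Theorem 4

*Proof of Part (1).* Label each possible token by its round, its creator and its position in the family tree of that creation. Give each label an independent loss indicator, a destination with law $\nu$, a duplication coin and a priority for breaking ties. Let $\mathcal G$ be generated by the creation coins and all these variables, *except* the destinations in learning slots.

In a learning slot, the number of successors of a token does not depend on its destination, and no mark or cache changes. On the complete graph, the next hop does not depend on the current node either. By induction on the slot, the emitted labels, the marks and the label stored in each cache are all $\mathcal G$-measurable.

The model $\mathbf x_u(t)$ is therefore obtained from $\mathbf x_0$ by applying (1) at the destinations of a $\mathcal G$-measurable list of $a_u(t)$ distinct labels from learning slots. Given $\mathcal G$, these destinations are independent with law $\nu$.

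*Proof of Part (2).* We use the standard SGD recursion, as in [19]. By co-coercivity and $\nabla f_\nu(\mathbf x^\star)=0$,
$$\mathbb E_{v\sim\nu}\|\nabla f_v(\mathbf x)\|^2\le2L\langle\nabla f_\nu(\mathbf x),\mathbf x-\mathbf x^\star\rangle+2\sigma^2 .$$
Let $b_i$ be the mean squared error of the $i$-th iterate. Since $\gamma_i\le1/(2L)$, strong convexity gives
$$b_{i+1}\le(1-\mu\gamma_i)\,b_i+2\gamma_i^2\sigma^2.$$
Let $R$ be the maximum in the statement, and put $j=i+4L/\mu\ge4$. If $b_i\le R/j$, then $b_{i+1}\le R(j-1)/j^2\le R/(j+1)$. By induction, $b_i\le R/(i+4L/\mu)$ for all $i$.

For $t\ge NW$, there are $m\ge t/(2NW)$ complete rounds. By (7), at least half of them are good, except with probability $2^mN^{-9m}\le1/t$. In that case (8) and $G\ge NW/2$ give $a_u(t)\ge t/8$. By Part (1),
$$\mathbb E\|\mathbf x_u(t)-\mathbf x^\star\|^2\le\frac{8R}t+\frac R{4t}\le\frac{9R}t.$$
∎

## Appendix E. Extensions to Unknown Attacks and General Graphs

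### A. Proof of Proposition 2

In each slot, each benign node emits a *probe* with probability $1/N$. A probe is forwarded after its first delivery and discarded after its second. Probes do not interact with the RWs, and they add at most two tokens per slot in expectation.

At a benign node $v$, first and second deliveries occur at rates $\frac{|\mathcal B|}N(1-p)\nu_v$ and $\frac{|\mathcal B|}N(1-p)^2\nu_v$. By the strong law of large numbers, the ratio of the second count to the first tends to $1-p$ almost surely. This gives $v$ a consistent estimate of $p$, which it clips to $[0,\frac12]$. When $v$ creates an RW, it writes its current estimate into the token. All descendants within the round use that value in step 4.

The number of tokens in a round is bounded by a function of $N$. Hence round $j$ can be coupled to agree with a round of Algorithm 1 with probability tending to $1$ as $j\to\infty$. It is then good with probability at least $1-N^{-18}-o(1)$, and its RWs emit at most $8nNW+o(1)$ tokens in expectation. The speed bound follows from (8), and the cost is at most $(8n+2)/(1-3/r)\le16n+4$. ∎

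### B. Proof of Proposition 3

Replace each hop of YIC by $h$ physical hops. Before each physical hop, the holder $u$ emits the RW with probability $(1-p_{\max})/(1-p_u)$ and terminates it otherwise.

Wherever it is, the RW survives a physical hop with probability exactly $1-p_{\max}$, and given survival it moves according to $\tilde P$. A composite hop is thus lost with probability
$$p'=1-(1-p_{\max})^h\le hp_{\max}.$$
Otherwise, its endpoint has a law within $N^{-22}$ of $\tilde\nu$ in total variation.

By symmetry of $P$, we have $\sum_v(1-\zeta_v)=\sum_u(1-p_u)\ge3N/4$. So the normalizing constant of $\tilde\nu$ lies in $[9N/16,N]$, and $(p',\tilde\nu)$ satisfies (H).

Run YIC on composite hops with $p=\bar p=p'$ and $r=6$. Couple each round, hop by hop, with an ideal round governed by (H). A good ideal round has at most $7nNW\le N^3$ hops. By (7), the actual round therefore agrees with a good ideal round with probability at least $1-2N^{-18}$.

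The bound $\mathbb E[Z_t^2]\le2N^4$ uses only the loss probability and the cap, so it still holds. The final part of Appendix B now gives $\sup_t\mathbb E[Z_t]\le8n$ and speed at least $1/(2h)$. The cost is at most $16nh$, where $n=O\big(\ln N+(h^2p_{\max}^2N\ln^2N)^{1/3}\big)$. ∎
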